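# A short proof of stable strong duality for evenly convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fajardo and Vidal proved that a feasible optimization problem with a proper evenly convex perturbation function has stable strong duality with its c-conjugate dual under either of two regularity conditions: an interiority condition in Fréchet spaces, or the e′-convexity of a projected epigraph. We derive this theorem from one elementary lemma on strict linear inequalities. Under the second condition, the proof uses no biconjugation, no generalized convex hulls and no separation theorem. The argument also shows that, for such problems, stable strong duality is equivalent to the weak* closedness of a projection of the epigraph of the ordinary Fenchel conjugate. We obtain the corresponding characterizations of stable strong Fenchel and Lagrange duality for feasible problems with proper evenly convex data.

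**Keywords:** Evenly convex function, c-conjugation, stable strong duality, Fenchel and Lagrange dual problems.

**Mathematics Subject Classification:** 52A20, 26B25, 90C25.

## 1 Introduction

Let $X$ and $\Theta$ be separated locally convex spaces. A perturbation function $\Phi:X\times\Theta\to\overline{\mathbb R}$ defines the problem

$$(GP)\qquad \operatorname*{Inf}_{x\in X}\ F(x),\qquad F:=\Phi(\cdot,0),$$

which we call *feasible* if $F\not\equiv+\infty$. Conjugating $\Phi$ produces a dual problem. One speaks of *strong duality* when the two optimal values agree and the dual one is attained, and of *stable strong duality* when this remains true after adding any continuous linear functional to $F$.

For lower semicontinuous convex data, stable strong duality was characterized through weak* closedness by Burachik, Jeyakumar and Wu [3]. See [2] for Lagrange duality, and [12] for Fenchel duality, also without lower semicontinuity.

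Evenly convex functions [14], whose epigraphs are evenly convex sets in the sense of Fenchel [11], form a larger class with a conjugation scheme of its own, c-conjugation [13]. The resulting dual problems were studied in [10, 4, 7]. The main theorem of Fajardo and Vidal [8, Section 3] states that each of two conditions, (C1) and (C2), gives stable strong duality when $\Phi$ is proper and evenly convex. Their paper also characterizes stable strong Fenchel duality and leaves the Lagrange characterization open.

The proof in [8] transfers both conditions to the linearly perturbed problems, using a translation lemma for e′-convex sets in the case of (C2), and then invokes the strong duality theorems of [4]. The translation lemma can be avoided with the formula for $F^c$ recorded by Fajardo, Grad and Vidal [6, proof of Theorem 3.1]. Both routes to the sufficiency of (C2) depend on [4, Lemmas 5.1–5.3 and Proposition 5.4], that is, on c-biconjugation and the computation of e′-convex hulls.

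Our proof needs none of these results. The dual problem depends on just one slice of the set in (C2), and under (C2) this slice is by definition an intersection of closed half-spaces. It remains to check that each of them contains $\operatorname{epi}F^*$, which we do by adding a small multiple of a strict inequality to a weak one. The same check shows that closedness of the slice is necessary and sufficient, and (C1) implies this closedness by a short compactness argument.

The ingredients have classical origins. Lemma 3.1 is a dual form of the known fact that an evenly convex set contains the open segment from any of its points to any point of its closure (see [5] for the theory of these sets). Its proof borrows the tilting of vertical half-spaces from the usual proof of the Fenchel–Moreau theorem. The compactness argument follows the method of Attouch and Brezis [1]. The closedness criteria have the same form as those in [2, 3], with even convexity in place of lower semicontinuity and convexity.

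Section 2 fixes the notation and Section 3 proves the main theorem. Sections 4 and 5 treat the Fenchel and Lagrange problems.

## 2 Preliminaries

All spaces are real, separated and locally convex. Duals carry the weak* topology, and closedness in $X^*\times\mathbb R$ refers to the product topology. We write $v(\cdot)$ for the optimal value of a problem, $\delta_A$ for the indicator function of a set $A$, and $\Pr$ for projections.

A function $h:Z\to\overline{\mathbb R}$ is *proper* if it never takes the value $-\infty$ and $\operatorname{dom}h=\{h<+\infty\}$ is nonempty. Its Fenchel conjugate is $h^*(z^*)=\sup_z\{\langle z,z^*\rangle-h(z)\}$.

A subset of $Z$ is *evenly convex* (*e-convex*) if it is the solution set of a system of strict inequalities $\langle z,z_i^*\rangle<a_i$, $i\in I$. Intersections of e-convex sets, and their preimages under continuous affine maps, are clearly e-convex. A function is *e-convex* if its epigraph is.

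The *c-conjugate* [13] of a proper function $h$ is defined on $Z^*\times Z^*\times\mathbb R$ by

$$h^c(w)=\sup_{z\in\operatorname{dom}h}\{c(z,w)-h(z)\},\qquad 
c(z,(z^*,y^*,\alpha))=\begin{cases}\langle z,z^*\rangle&\text{if }\langle z,y^*\rangle<\alpha,\\+\infty&\text{otherwise.}\end{cases}$$

Directly from this definition (see also [9, Section 2]),

$$h^c(z^*,y^*,\alpha)\ge h^*(z^*),\quad\text{with equality if }y^*=0\text{ and }\alpha>0.\tag{1}$$

Put $W=X^*\times X^*\times\mathbb R$. A set $K\subset W\times\mathbb R$ is *e′-convex* [10] if

$$K=\bigcap_{(x,\beta)\in S}\operatorname{epi}\,(c(x,\cdot)-\beta)$$

for some $S\subset X\times\mathbb R$. For any $K\subset W\times\mathbb R$, define its *slice* by $K_0=\{(x^*,r):(x^*,0,1,r)\in K\}$. If $K$ is e′-convex, then

$$K_0=\bigcap_{(x,\beta)\in S}\{(x^*,r):\langle x,x^*\rangle-r\le\beta\},\tag{2}$$

which is an intersection of closed half-spaces.

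Nothing more is needed for the sufficiency of (C2). Elsewhere we use the Hahn–Banach theorem and, for (C1) only, two textbook facts about a Fréchet space $E$ [15, III.4 and IV.6.4].

* **Banach–Steinhaus and Alaoglu–Bourbaki.** Every pointwise bounded net in $E^*$ has a subnet that converges weak* to an element of $E^*$.
* **Krein–Šmulian.** A convex subset of $E^*$ is weak* closed if its intersection with the polar $U^\circ$ of every neighbourhood $U$ of $0$ in $E$ is weak* closed.

## 3 Stable strong duality

Let $\Phi$ be proper and let $(GP)$ be feasible. Remark 3.1 shows that assuming feasibility loses nothing. For $x^*\in X^*$, the primal-dual pair of [8] is

$$(GP_{x^*})\qquad\operatorname*{Inf}_{x\in X}\ \{F(x)+\langle x,x^*\rangle\},$$

$$(GD_{x^*})\qquad\operatorname*{Sup}_{u^*,v^*\in\Theta^*,\ \alpha>0}\ -\Phi^c((-x^*,u^*),(0,v^*),\alpha).$$

**Definition 3.1** *Stable strong duality holds if, for every $x^*\in X^*$, we have $v(GP_{x^*})=v(GD_{x^*})$ and the supremum is attained.*

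The regularity conditions of [8] are the following.

**(C1)** $X$ and $\Theta$ are Fréchet spaces, the set $D:=\Pr_\Theta(\operatorname{dom}\Phi)$ contains $0$, and $\operatorname{cone}D$ is a closed linear subspace.

**(C2)** The set $Q:=\Pr_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ is e′-convex.

By (1), the slice of $Q$ is the convex set

$$M:=Q_0=\Pr\nolimits_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*).$$

Since $F^*(x^*)\le\Phi^*(x^*,u^*)$ for all $u^*$, we have $M\subset\operatorname{epi}F^*$.

Again by (1), replacing $(v^*,\alpha)$ with $(0,1)$ cannot decrease the dual objective, and turns it into $-\Phi^*(-x^*,u^*)$. The primal value is $-F^*(-x^*)<+\infty$. Thus strong duality at $x^*$ means that $\Phi^*(-x^*,u^*)\le F^*(-x^*)$ for some $u^*$, which is automatic when the right-hand side is $+\infty$. Consequently,

$$\text{stable strong duality}\iff\operatorname{epi}F^*\subset M\iff\operatorname{epi}F^*=M.\tag{3}$$

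Even convexity enters only through the next lemma.

**Lemma 3.1** *Let $h:Z\to\overline{\mathbb R}$ be proper and e-convex. Then $\operatorname{epi}h^*\neq\emptyset$. Moreover, suppose that $z\in Z$, $\sigma\ge0$ and $\beta\in\mathbb R$ satisfy*

$$\langle z,z^*\rangle-\sigma r\le\beta\quad\text{for all }(z^*,r)\in\operatorname{epi}h^*.\tag{4}$$

*Then, for every $(z_0,\beta_0)\in\operatorname{epi}h$ and every $\varepsilon>0$,*

$$\frac{(z+\varepsilon z_0,\ \beta+\varepsilon\beta_0)}{\sigma+\varepsilon}\in\operatorname{epi}h.$$

**Proof.** Write $\operatorname{epi}h$ as the set of solutions $(y,\rho)$ of a system

$$\langle y,z_i^*\rangle-s_i\rho<a_i,\qquad i\in I.$$

Letting $\rho\to+\infty$ shows that every $s_i\ge0$. Given $y\in\operatorname{dom}h$, some inequality fails at $(y,h(y)-1)$ although it holds at $(y,h(y))$. This inequality has $s_i>0$, and dividing it by $s_i$ gives a point $(p^*,b)\in\operatorname{epi}h^*$.

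Now fix any $i\in I$. For $\eta>0$ and all $y\in\operatorname{dom}h$,

$$\langle y,z_i^*+\eta p^*\rangle-(s_i+\eta)h(y)\le a_i+\eta b,$$

so $(z_i^*+\eta p^*,a_i+\eta b)/(s_i+\eta)\in\operatorname{epi}h^*$. Insert this point in (4), multiply by $s_i+\eta$ and let $\eta\downarrow0$. This gives

$$\langle z,z_i^*\rangle-s_i\beta\le\sigma a_i.\tag{5}$$

Adding $\varepsilon$ times the strict inequality $\langle z_0,z_i^*\rangle-s_i\beta_0<a_i$, we obtain

$$\langle z+\varepsilon z_0,z_i^*\rangle-s_i(\beta+\varepsilon\beta_0)<(\sigma+\varepsilon)a_i.$$

Hence the stated point solves every inequality of the system. ■

Parts (i) and (iii) of the following result are the main theorem of [8].

**Theorem 3.1** *Let $\Phi$ be proper and e-convex, and let $(GP)$ be feasible.*

*(i) Condition (C2) implies stable strong duality.*

*(ii) Stable strong duality holds if and only if $M$ is weak\* closed.*

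*(iii) Condition (C1) implies stable strong duality.*

**Proof.** We claim that *every closed half-space*

$$H=\{(x^*,r):\langle x,x^*\rangle-\sigma r\le\beta\}\tag{6}$$

*that contains $M$ also contains $\operatorname{epi}F^*$.*

By Lemma 3.1, $M$ is nonempty, and letting $r\to+\infty$ gives $\sigma\ge0$. The inclusion $M\subset H$ is exactly (4) for $h=\Phi$ and $z=(x,0)$. Choose $(x_0,\beta_0)\in\operatorname{epi}F$ and apply the lemma with $z_0=(x_0,0)$. We get

$$(x_\varepsilon,\beta_\varepsilon):=\frac{(x+\varepsilon x_0,\ \beta+\varepsilon\beta_0)}{\sigma+\varepsilon}\in\operatorname{epi}F\quad\text{for all }\varepsilon>0.\tag{7}$$

Therefore every $(x^*,r)\in\operatorname{epi}F^*$ satisfies $\langle x_\varepsilon,x^*\rangle-r\le\beta_\varepsilon$. Multiplying by $\sigma+\varepsilon$ and letting $\varepsilon\downarrow0$ gives $(x^*,r)\in H$, as claimed.

(i) By (2), $M=Q_0$ is an intersection of closed half-spaces. The claim gives $\operatorname{epi}F^*\subset M$, and (3) applies.

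(ii) If the convex set $M$ is closed, it is an intersection of closed half-spaces by the Hahn–Banach theorem, and we conclude as in (i). The converse follows from (3), since $\operatorname{epi}F^*$ is closed.

(iii) By (ii) and the Krein–Šmulian theorem, it suffices to show that $M\cap U^\circ$ is closed for each neighbourhood $U$ of $0$ in $X\times\mathbb R$. Let a net $(x_j^*,r_j)$ in this set converge to $(x^*,r)$, which then lies in $U^\circ$. Choose $u_j^*\in\Theta^*$ such that

$$\langle u,u_j^*\rangle\le\Phi(x,u)+r_j-\langle x,x_j^*\rangle\quad\text{for all }(x,u)\in\operatorname{dom}\Phi.\tag{8}$$

Since $U^\circ$ is pointwise bounded, (8) gives $\sup_j\langle u,u_j^*\rangle<+\infty$ for each $u\in D$, and hence for each $u\in Y:=\operatorname{cone}D$. As $Y=-Y$, the restrictions $u_j^*|_Y$ are pointwise bounded on the Fréchet space $Y$. A subnet of them therefore converges pointwise to an element of $Y^*$, which extends to some $u^*\in\Theta^*$. Passing to the limit in (8) gives $\Phi^*(x^*,u^*)\le r$, that is, $(x^*,r)\in M$. ■

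**Remark 3.1** Feasibility is tacit in [8, Section 3] and explicit in [6]. Without it the conclusion is false: the primal value is $+\infty$, which the dual objective never takes because $\Phi$ is proper.

Feasibility is part of (C1). It also follows from (C2) if the family $S$ describing $Q$ is required to be nonempty. To see this, take $(x,\beta)\in S$ and an inequality $\langle y,x_i^*\rangle+\langle u,u_i^*\rangle-s_i\rho<a_i$ of a system describing $\operatorname{epi}\Phi$. If $s_i>0$, it holds at $(x,0,\beta+1)$ by (5) with $\sigma=1$. If $s_i=0$, then $(p^*,x_i^*,a_i,b)\in Q$ for any $(p^*,b)\in M$, which forces $\langle x,x_i^*\rangle<a_i$. Hence $F(x)\le\beta+1$.

**Example 3.1** In part (ii), even convexity cannot be weakened to convexity. Let $X=\Theta=\mathbb R$ and let $\Phi$ be the indicator function of the convex set $\{(x,u):u>0\}\cup\{(0,0)\}$. Then $M=\{0\}\times\mathbb R_+$ is closed, but $\operatorname{epi}F^*=\mathbb R\times\mathbb R_+$.

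## 4 Fenchel Duality Problem

Let $f:X\to\overline{\mathbb R}$, $A\subset X$ and $F=f+\delta_A$. For $x^*\in X^*$, consider

$$(P_{x^*})\qquad\operatorname*{Inf}_{x\in A}\ \{f(x)+\langle x,x^*\rangle\},$$

$$(D_{F,x^*})\qquad\operatorname*{Sup}_{u^*,v^*\in X^*,\ \alpha_1+\alpha_2>0}\ \{-(f+x^*)^c(u^*,v^*,\alpha_1)-\delta_A^c(-u^*,-v^*,\alpha_2)\}.$$

Recall that the infimal convolution $(h\,\square\,k)(w)=\inf_{w_1+w_2=w}\{h(w_1)+k(w_2)\}$ is *exact* at $w$ if the infimum is attained.

**Proposition 4.1** *Let $f$ be proper and e-convex, and let $A$ be e-convex with $A\cap\operatorname{dom}f\ne\emptyset$. The following are equivalent.*

*(i) Strong duality holds for $(P_{x^*})-(D_{F,x^*})$ for every $x^*\in X^*$.*

*(ii) The set $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is weak\* closed.*

*(iii) For every $x^*\in X^*$ there is $\alpha>0$ such that*

$$(F+x^*)^c(0,0,\alpha)\ge\big((f+x^*)^c\,\square\,\delta_A^c\big)(0,0,\alpha)$$

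*and the convolution is exact at $(0,0,\alpha)$.*

*These statements hold whenever $\operatorname{epi}f^c+\operatorname{epi}\delta_A^c$ is e′-convex.*

**Proof.** Fix any $\alpha>0$. By (1), replacing $(v^*,\alpha_1,\alpha_2)$ with $(0,\alpha/2,\alpha/2)$ cannot decrease the dual objective, and turns it into

$$-f^*(u^*-x^*)-\delta_A^*(-u^*).\tag{9}$$

Hence the convolution in (iii) equals $-v(D_{F,x^*})$, and it is exact precisely when the dual supremum is attained. The left-hand side in (iii) is $-v(P_{x^*})$, and (9) never exceeds $v(P_{x^*})$. This proves (i) ⇔ (iii).

The function $\Phi(x,u)=f(x+u)+\delta_A(x)$ is proper. It is e-convex because its epigraph is the intersection of continuous linear preimages of $\operatorname{epi}f$ and $A$. Its conjugate is

$$\Phi^*(x^*,u^*)=f^*(u^*)+\delta_A^*(x^*-u^*).$$

Thus (9) equals $-\Phi^*(-x^*,u^*-x^*)$, and $M=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$. Theorem 3.1(ii) now gives (i) ⇔ (ii).

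Finally, (1) shows that the slice of $\operatorname{epi}f^c+\operatorname{epi}\delta_A^c$ is $M$. If the former set is e′-convex, then $M$ is closed by (2). ■

The characterizing condition (C4) of [8] is (iii) together with the finiteness of all the values $v(P_{x^*})$. It is therefore equivalent to stable strong Fenchel duality with finite values. The last assertion of the proposition contains [8, Proposition 4.1]. Both results are stated in [8] under the additional hypothesis that $f+\delta_A$ is the supremum of a certain family of minorants built from those of $f$ and $\delta_A$. That hypothesis is not needed.

## 5 Lagrange Duality Problem

Now let $A=\{x\in X:g_t(x)\le0,\ t\in T\}$, where $T$ is any index set, and keep $F=f+\delta_A$. Denote by $\mathbb R_+^{(T)}$ the set of nonnegative families $\lambda=(\lambda_t)_{t\in T}$ with finite support, and put $\lambda g=\sum_{\lambda_t>0}\lambda_tg_t$, as in [8]. The Lagrange dual of $(P_{x^*})$ is

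$$(D_{L,x^*})\qquad\operatorname*{Sup}_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in X}\{f(x)+\langle x,x^*\rangle+\lambda g(x)\}.$$

For feasible problems, the next result supplies the characterization left open in [8, Section 5].

**Proposition 5.1** *Let $f$ and all the $g_t$ be proper and e-convex, with $A\cap\operatorname{dom}f\ne\emptyset$. Strong duality holds for $(P_{x^*})-(D_{L,x^*})$ for every $x^*\in X^*$ if and only if*

$$N:=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}\,(f+\lambda g)^*$$

*is weak\* closed. In that case $N=\operatorname{epi}F^*$.*

**Proof.** The dual objective is $-(f+\lambda g)^*(-x^*)$, and $f+\lambda g\le F$. As in (3), we have $N\subset\operatorname{epi}F^*$, with equality exactly when stable strong duality holds. The set $N$ is convex, because

$$f+(\theta\lambda+(1-\theta)\mu)g=\theta(f+\lambda g)+(1-\theta)(f+\mu g)\quad\text{for }0<\theta<1.$$

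So it suffices to show that every half-space (6) containing $N$ contains $\operatorname{epi}F^*$. As in Theorem 3.1, this follows once we establish (7) for a fixed $(x_0,\beta_0)\in\operatorname{epi}F$.

Since $N$ contains the nonempty set $\operatorname{epi}f^*$, we have $\sigma\ge0$, and Lemma 3.1 applied to $f$ gives $f(x_\varepsilon)\le\beta_\varepsilon$.

Next fix $(p^*,b)\in\operatorname{epi}f^*$ and $t\in T$. For $(x^*,r)\in\operatorname{epi}g_t^*$ and $n\ge1$,

$$(p^*+nx^*,\ b+nr)\in\operatorname{epi}\,(f+ng_t)^*\subset N.$$

Inserting this point in (6), dividing by $n$ and letting $n\to\infty$ gives $\langle x,x^*\rangle-\sigma r\le0$. Lemma 3.1, applied to $g_t$ with $0$ in place of both $\beta$ and $\beta_0$, yields $g_t(x_\varepsilon)\le0$. Thus $x_\varepsilon\in A$, and (7) holds. ■

The sufficiency of conditions (C5) and $(C_L)$ of [8] follows. They appear as (a) and (b) below, the latter without the additional hypothesis mentioned at the end of Section 4.

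**Corollary 5.1** *Under the assumptions of Proposition 5.1, each of the following implies stable strong Lagrange duality.*

*(a) The set $\bigcup_\lambda\operatorname{epi}\,(f+\lambda g)^c$ is e′-convex.*

*(b) The sets $\bigcup_\lambda\operatorname{epi}\,(\lambda g)^c$ and $\operatorname{epi}f^c+\operatorname{epi}\delta_A^c$ are e′-convex.*

**Proof.** (a) By (1), the slice of this set is $N$, which is then closed by (2).

(b) Applying (a) and Proposition 5.1 with the zero function in place of $f$ gives $\operatorname{epi}\delta_A^*=\bigcup_\lambda\operatorname{epi}\,(\lambda g)^*$. The set $A$ is e-convex, being the intersection of the preimages of the sets $\operatorname{epi}g_t$ under $x\mapsto(x,0)$. Proposition 4.1 and (3) then give

$$\operatorname{epi}F^*=\operatorname{epi}f^*+\bigcup_\lambda\operatorname{epi}\,(\lambda g)^*\subset N.\qquad■$$
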